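\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathcal{D}}

\title{The region seen by Kennedy-O'Hagan calibration of deterministic systems: consistency, critical scaling and estimated correlation length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kennedy-O'Hagan (KO) calibration models the discrepancy between a computer code and a physical system as a Gaussian process. Tuo and Wu \cite{TW16} proposed to make it $L_2$-consistent by letting the scale parameter $\phi_n$ of the correlation function diverge with $\phi_nh_n\to0$, where $h_n$ is the fill distance. In their framework of noise-free data and a cheap code, we show that the likelihood can measure the discrepancy over a region larger than the experimental one. Consider a class of stationary kernels that includes the Mat\'ern and Gaussian families, and quasi-uniform designs on a convex region of any dimension. The proposal is $L_2$-consistent for all discrepancies in the smoothness class of \cite{TW16} if and only if a truncated Krein integral of the spectral density is $o(\phi_n)$. For the kernel $\exp\{-\phi^2\|x\|^2\}$ this means $\phi_n^2h_n\to\infty$, so the consistency theorem of \cite{TW16} is false as stated. For this kernel on regular grids, if $\phi_n^2h_n$ has a finite positive limit and the discrepancy is holomorphic on an explicit domain, the estimator targets the $L_2$ projection over an explicit larger cube. Maximum likelihood estimation of $\phi$ can select this critical regime by itself. We prove that it does for equispaced points on $[-1,1]$, an entire code, and a meromorphic physical response whose poles form a nonempty subset of $\{|\mathrm{Re}\,z|\le1\}\setminus[-1,1]$. The KO estimator then targets the $L_2$ projection over $[-L,L]$, where $L>1$ is determined by the poles.
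\end{abstract}

\section{Introduction}

A computer code that simulates a physical system usually has inputs whose values cannot be measured. Calibration is the task of choosing them from physical observations. Since the code is imperfect, no choice reproduces the observations exactly, and every calibration method must weigh errors at some values of the control variables against errors at others. A user needs to know which errors the method takes into account.

The standard method is due to Kennedy and O'Hagan \cite{KO01}, abbreviated as KO. It treats the discrepancy between the code and the system as a Gaussian process. Tuo and Wu \cite{TW16} began its mathematical study. They call a method $L_2$-consistent if it converges to the parameter that minimizes the $L_2$ norm of the discrepancy over the experimental region. They show that with a fixed correlation function the KO likelihood minimizes a native norm instead. They then raise two questions. Is $L_2$-consistency restored if the correlation length is made to shrink? And what happens if the correlation length is estimated, as it is in practice? Their Theorem 5.2 answers the first question affirmatively, and their Section 4.3 studies the second numerically.

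Later theory has mostly kept the correlation function fixed \cite{TW18,TWW20} or changed the method so that it targets the $L_2$ projection or comes closer to it \cite{GW18,Pl17,Tu19,XX21}. Little is known about estimating the scale of a Gaussian kernel from a deterministic response, even without calibration. Xu and Stein \cite{XS17} study it numerically, and Pramanick and Karvonen \cite{PK26} prove one-sided bounds for responses in a Gaussian native space. The sharp results of \cite{QBL26} concern noisy data from a correctly specified process.

The \textit{main purpose} of this paper is to settle the first question and to answer the second for a class of problems in the setting where it was posed. One phenomenon governs both. A short correlation length does turn the likelihood into an $L_2$ criterion, but the integral can extend beyond the experimental region. The calibration is then partly decided by the analytic continuation of the discrepancy to inputs at which no experiment was run. For example, let the response be $1/(1+x^2)$, observed at equispaced points of $[-1,1]$, and fit all parameters of a Gaussian kernel model by maximum likelihood. Every code that is entire in $x$ is then calibrated, in the limit, by least squares over an interval close to $[-2.25,2.25]$.

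Several known facts are related to this. A function in a Gaussian native space has a unique, isometric extension to the whole space \cite{SHS06}; see \cite{DZ21,KO26} for statistical consequences of such rigidity. Krein's logarithmic integral decides whether a stationary process can be extrapolated without error \cite{Kr45}. Least squares and generalized least squares are asymptotically equivalent for long stationary series \cite{Gr54}. Platte and Driscoll \cite{PD05} use potential theory to study the convergence of Gaussian interpolation in the scaling that is critical here. Our concern is the limit of the likelihood criterion between the extremes of perfect extrapolation and least squares.

Sections \ref{sec:prelim} and \ref{sec:problem} give the notation and the problem. Section \ref{sec:modified} introduces a number called the \textit{reach}. Under regularity conditions on the kernel and for quasi-uniform designs, Theorem \ref{th:criterion} shows that the modified KO calibration of \cite{TW16} is $L_2$-consistent for all sufficiently smooth discrepancies exactly when the reach tends to zero. This confirms the conclusion of \cite[Theorem 5.2]{TW16} for Mat\'ern kernels and disproves it for the Gaussian kernel. For the Gaussian kernel, regular grids and holomorphic discrepancies, Theorem \ref{th:critical} in Section \ref{sec:critical} finds the enlarged region exactly. Theorem \ref{th:mle} in Section \ref{sec:mle} gives the limits of the estimated scale and calibration parameters in one dimension, for entire codes and meromorphic responses with poles in the strip over the design interval. Section \ref{sec:discussion} discusses the scope of the results. Tools from complex analysis and the proofs are in two appendices.

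\section{Preliminaries}\label{sec:prelim}

Let $\Omega\subset\R^d$ be convex and compact with nonempty interior. Write $\Omega_r=\{x:\mathrm{dist}(x,\Omega)\le r\}$ and $\Omega_\infty=\R^d$. A design $\D$ is a finite subset of $\Omega$, and its fill distance is $h(\D)=\max_{x\in\Omega}\mathrm{dist}(x,\D)$. A sequence of designs $\D_n$ with $h_n=h(\D_n)$ is \textit{quasi-uniform} if, for some $\gamma>0$, distinct points of $\D_n$ are at least $\gamma h_n$ apart.

The Fourier transform is $\tilde f(w)=(2\pi)^{-d/2}\int f(x)e^{-iw^{\rm T}x}dx$. Let $R$ be a continuous, even, integrable function on $\R^d$ with $R(0)=1$ and $\tilde R>0$. Put $C_0=\int R$ and $S=\tilde R/\tilde R(0)$. The correlation function with scale parameter $\phi>0$ is $R(\phi(x-x'))$. Thus the Gaussian family is $\exp\{-\phi^2\|x-x'\|^2\}$. Define
\begin{equation}\label{norm}
\|g\|_\phi^2=\int_{\R^d}\frac{|\tilde g(w)|^2}{S(w/\phi)}\,dw .
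\end{equation}
This is the squared native norm of the kernel $K(x,x')=C_0^{-1}\phi^dR(\phi(x-x'))$; see \cite[Theorem 10.12]{We05}.

Let $\mathbf\Phi_\phi=(R(\phi(x_i-x_j)))_{ij}$ be the correlation matrix of $\D$, and let $f(\mathbf x)$ be the vector of values of $f$ on $\D$. The minimum norm property of kernel interpolation \cite[Chapter 13]{We05} gives
\begin{equation}\label{Q}
Q(f):=C_0\phi^{-d}f(\mathbf x)^{\rm T}\mathbf\Phi_\phi^{-1}f(\mathbf x)=\min\{\|g\|_\phi^2:\ g=f\text{ on }\D\}.
\end{equation}
The minimizer is the kernel interpolator of $f$. The associated bilinear form $Q(f_1,f_2)$ is the inner product of the two interpolators, and $Q^{1/2}$ is a seminorm. For complex functions we use the Hermitian extension. We write $Q_n$ when the design and scale are $\D_n$ and $\phi_n$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

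\section{Calibration Problem}\label{sec:problem}

We use the framework of \cite[Section 4]{TW16}. The physical response $y^p$ is observed without error on $\D$. The code $y^s(x,\theta)$ is cheap, i.e., known, and $\theta$ ranges over a compact set $\Theta\subset\R^q$. The discrepancy
\[
\epsilon(x,\theta)=y^p(x)-y^s(x,\theta)
\]
is assumed continuous on $\Omega\times\Theta$. The KO model regards it as a centered Gaussian process with covariance $\sigma^2R(\phi(x-x'))$. Once $\sigma^2$ is profiled out, maximizing the likelihood amounts to minimizing
\begin{equation}\label{profile}
\mathcal L(\theta,\phi)=\log\big\{\epsilon(\mathbf x,\theta)^{\rm T}\mathbf\Phi_\phi^{-1}\epsilon(\mathbf x,\theta)\big\}+\frac1{\#\D}\log\det\mathbf\Phi_\phi .
\end{equation}
For a prescribed $\phi_n$, the estimator $\hat\theta_n$ is therefore any minimizer of $Q_n(\epsilon(\cdot,\theta))$. It is called the \textit{modified KO calibration} when
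\begin{equation}\label{TW}
\phi_n\to\infty\quad\text{and}\quad\phi_nh_n\to0 .
\end{equation}

\begin{definition}
Suppose the functions $\epsilon(\cdot,\theta)$ are defined on a set $U\supset\Omega$. An $L_2$ projection over $U$ is a minimizer of $\|\epsilon(\cdot,\theta)\|_{L_2(U)}$ over $\Theta$. If the $L_2$ projection over $\Omega$ is unique, it is denoted by $\theta^*$, and $\hat\theta_n$ is $L_2$-consistent if $\hat\theta_n\to\theta^*$.
\end{definition}

We shall use the following fact without comment. If a sequence of criteria converges uniformly on $\Theta$ to a continuous function, then every limit point of their minimizers minimizes that function.

\section{Asymptotic Results: Prescribed Scale Parameter}\label{sec:modified}

\subsection{The Reach of a Design}

The decay of the spectral density is measured by
\[
W(t)=\max_{\|w\|\le t}\log\frac1{S(w)} .
\]
This function is continuous and nondecreasing, with $W(0)=0$ and $W(\infty)=\infty$.

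\begin{definition}
For $0<T\le\infty$ let $\Lambda(T)=\int_1^\infty W(\min\{t,T\})\,t^{-2}dt$. The reach of $(\D_n,\phi_n)$ is
\[
\rho_n=\frac{\Lambda(T_n)}{\phi_n},\qquad\text{where } T_n=\frac1{\phi_nh_n}.
\]
\end{definition}

The quantity $\Lambda(\infty)$ is a form of Krein's logarithmic integral \cite{Kr45}. In $\Lambda(T_n)$ it is truncated at the highest frequency that the design resolves. We use the following conditions, in which $b\ge1$ is a constant.

\begin{enumerate}[{C}1{:}]
\item $|R(x)|\le b(1+\|x\|)^{-d-1/b}$ and $\int\|w\|^{1/b}S(w)\,dw<\infty$.
\item $S(\alpha w)\le bS(w)$ for all $w$ and all $\alpha\ge1$.
\item $S(w)\le b\exp\{-W(\|w\|)/b\}$ for all $w$, and $W(2t)\le bW(t)$ for large $t$.
\item For some $\phi_0>0$, the functions $\epsilon(\cdot,\theta)$ have extensions to $\R^d$ that lie in a fixed multiple of $\mathcal B=\{f:\int|\tilde f(w)|^2S(w/\phi_0)^{-2}dw\le1\}$.
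\end{enumerate}

Conditions C2 and C4 are A3 and A2 of \cite{TW16}. For isotropic kernels, the first part of C3 follows from C2. Conditions C1--C3 hold for the isotropic and product Mat\'ern kernels, the Gaussian kernel, and the Cauchy kernel $(1+\|x\|^2)^{-(d+1)/2}$.

The first theorem shows that the likelihood sees a neighborhood of $\Omega$ whose width is comparable to the reach, as long as the reach is bounded.

\begin{theorem}\label{th:reach}
Assume C1--C3 and (\ref{TW}), and suppose $\rho_n\to\rho\in[0,\infty]$. The following hold uniformly over $f\in\mathcal B$.
\begin{enumerate}[(a)]
\item $Q_n(f)\ge\|f\|^2_{L_2(\Omega_r)}-o(1)$ with $r=c\min\{\rho,1\}$, where $c>0$ depends only on $R$ and $\Omega$. If $\rho=\infty$, this holds for every finite $r$.
\item $Q_n(f)\le\|f\|^2_{L_2(\R^d)}+o(1)$. If the designs are quasi-uniform, $\R^d$ can be replaced by $\Omega_{C\rho}$, where $C$ depends only on $R$ and $\gamma$. If $\Lambda(\infty)<\infty$, it can be replaced by $\Omega$ for arbitrary designs.
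\end{enumerate}
\end{theorem}

\subsection{A Criterion for $L_2$-Consistency}

\begin{theorem}\label{th:criterion}
Assume C1--C3 and (\ref{TW}). Let (P) be the statement that the modified KO calibration is $L_2$-consistent for every problem that satisfies C4 and has a unique $\theta^*$.
\begin{enumerate}[(a)]
\item For quasi-uniform designs, (P) holds if and only if $\rho_n\to0$. Necessity holds for arbitrary designs, and already for codes linear in a scalar $\theta$.
\item If $\Lambda(\infty)<\infty$, then (P) holds for arbitrary designs. If $\Lambda(\infty)=\infty$, then for any designs with $h_n\to0$ there is a sequence $\phi_n$ satisfying (\ref{TW}) for which (P) fails.
\item Suppose $\rho_n\to\infty$ and C4 holds. Then the extensions in C4 are unique. If they depend continuously on $\theta$ in $L_2(\R^d)$, every limit point of $\hat\theta_n$ is an $L_2$ projection over $\R^d$.
\end{enumerate}
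\end{theorem}

For the common kernels, the criterion adds the following requirement to (\ref{TW}).
\begin{center}
\begin{tabular}{llll}
\hline
Kernel & order of $W(t)$ & order of $\Lambda(T)$ & $\rho_n\to0$ is equivalent to\\
\hline
Mat\'ern & $\log t$ & $1$ & no further condition\\
Cauchy & $t$ & $\log T$ & $\phi_n/\log(1/h_n)\to\infty$\\
Gaussian & $t^2$ & $T$ & $\phi_n^2h_n\to\infty$\\
\hline
\end{tabular}
\end{center}
With the last two kernels, a sequence $\phi_n$ that is consistent for one sequence of designs becomes inconsistent if the designs are made dense enough.

\begin{example}
Take $n$ equispaced points on $\Omega=[-1,1]$, the Gaussian kernel and $\phi_n=n^{1/4}$. Let $y^p(x)=x^2e^{-x^2/2}$ and $y^s(x,\theta)=\theta e^{-x^2/2}$ with $\Theta=[0,1]$. All hypotheses of \cite[Theorem 5.2]{TW16} hold, and
\[
\theta^*=\frac12-e^{-1}\Big/\int_{-1}^1e^{-x^2}dx\approx0.254 .
\]
But $\rho_n\to\infty$, so Theorem \ref{th:criterion}(c) gives $\hat\theta_n\to1/2$.
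\end{example}

The proof in \cite{TW16} fails at the step where $\epsilon(\cdot,\theta)$ is written as the convolution of the kernel with a function $v\in L_2(\Omega)$. Condition C4 provides such a $v$ in $L_2(\R^d)$, but it need not vanish outside $\Omega$.

\section{Gaussian Correlation at the Critical Scaling}\label{sec:critical}

From now on $R(x)=e^{-\|x\|^2}$ and $\Omega=[-1,1]^d$. The design $\D_n$ is the $d$-fold product of the points $x_j=-1+2(j-1)/(n-1)$, $j=1,\ldots,n$. The relevant quantity is
\begin{equation}\label{An}
A_n=\frac{n-1}{4\phi_n^2},
\end{equation}
which has the same order as $\rho_n$ under (\ref{TW}). For $A>0$ define the planar region
\begin{equation}\label{EA}
E_A=\Big\{x+iy:\ |y|<\frac{\pi A}2,\ \cosh\frac xA<e^{1/A}\cos\frac yA\Big\}.
\end{equation}
It meets the real axis in $(-L(A),L(A))$, where
\begin{equation}\label{LA}
L(A)=1+A\log\Big(1+\sqrt{1-e^{-2/A}}\Big)>1 .
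\end{equation}

\begin{theorem}\label{th:critical}
Suppose $A_n\to A\in(0,\infty)$, and put $L=L(A)$. Suppose $\epsilon$ extends to a continuous function on $O\times\Theta$ that is holomorphic in its first argument, where $O\subset\C^d$ is an open set containing $(\overline{E_A})^d$. Then, uniformly in $\theta$,
\[
Q_n(\epsilon(\cdot,\theta))\to\int_{[-L,L]^d}\epsilon(x,\theta)^2\,dx .
\]
Hence every limit point of $\hat\theta_n$ is an $L_2$ projection over $[-L,L]^d$.
\end{theorem}

Inputs in $[-L,L]^d\setminus\Omega$ receive the same weight as inputs in $\Omega$, and inputs beyond the larger cube receive none. As $A$ goes from $0$ to $\infty$, the cube grows from $\Omega$ to $\R^d$. This connects parts (a) and (c) of Theorem \ref{th:criterion}.

The region $E_A$ has a physical description. Place mass on $[-1,1]$ with linear density $\pi A$ and let it spread in the plane until its density is one, as in a Hele-Shaw cell. It fills $E_A$, which is a quadrature domain in the sense of \cite{Da74,Sa82}. The potential difference between the two mass distributions is
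\begin{equation}\label{vA}
v_A(z)=\frac1\pi\int_{E_A}\log|z-\zeta|\,dm(\zeta)-A\int_{-1}^1\log|z-t|\,dt,
\end{equation}
where $m$ is area measure. By Proposition \ref{prop:region}, $v_A$ is positive in $E_A$, zero elsewhere, and nondecreasing in $A$.

\section{Kennedy-O'Hagan Method with Estimated Scale Parameter}\label{sec:mle}

We now let the data choose $\phi$. Let $d=1$, keep the kernel and design of Section \ref{sec:critical}, and let $(\hat\theta_n,\hat\phi_n)$ minimize (\ref{profile}) over $\Theta\times(0,\infty)$. This is the estimator studied numerically in \cite[Section 4.3]{TW16}. We assume the following.

\begin{enumerate}[{M}1{:}]
\item $y^s$ extends to a continuous function on $\C\times\Theta$ that is entire in its first argument.
\item $y^p$ extends to a meromorphic function on $\C$. Its set of poles $Z$ is nonempty and contained in $\{z:|\mathrm{Re}\,z|\le1\}\setminus[-1,1]$.
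\end{enumerate}

Condition M1 covers polynomial, exponential and trigonometric models, with any continuous dependence on $\theta$. Condition M2 covers peaks and fronts centered in $\Omega$, such as Runge's function, $\mathrm{sech}$, $\tanh$ and the logistic function. The poles may have any order and may be infinite in number. Define
\begin{equation}\label{Astar}
A^*=\sup\{A>0:\ v_A(z)<(\mathrm{Im}\,z)^2\text{ for all }z\in Z\}.
\end{equation}

\begin{theorem}\label{th:mle}
Under M1 and M2, we have $0<A^*<\infty$, and $(\hat\theta_n,\hat\phi_n)$ exists for large $n$. For any choice of minimizers,
\[
\frac{n}{4\hat\phi_n^2}\to A^*,
\]
and every limit point of $\hat\theta_n$ is an $L_2$ projection over $[-L(A^*),L(A^*)]$.
\end{theorem}

The interval depends only on the positions of the poles of $y^p$. It does not depend on their residues or on the code. The mechanism is as follows. The determinant in (\ref{profile}) favors large $A$. The quadratic form offers no resistance on the exponential scale until $A$ reaches $A^*$, where the contribution of a pole starts to grow. We show that it then grows faster than the determinant falls. The likelihood therefore stops while $Q_n$ is still bounded, and the poles add only a term that is asymptotically free of $\theta$.

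\begin{example}
Let $y^p(x)=1/(1+x^2/\tau^2)$ and $y^s(x,\theta)=\theta\in[0,1]$. Then $\hat\theta_n$ is the fitted mean of ordinary kriging, restricted to $[0,1]$. With $L=L(A^*)$,
\[
\hat\theta_n\to\frac\tau L\arctan\frac L\tau\ <\ \tau\arctan\frac1\tau=\theta^* .
\]
To evaluate $A^*$, note that $\bar z-2\,\partial v_A/\partial z$ is holomorphic in $E_A\setminus[-1,1]$. It equals $\bar z$ on $\partial E_A$, whose equation is $|\tanh\frac z{2A}|^2=\tanh\frac1{2A}$. If $iY$ is the top of $E_A$ and $\tau\le Y$, this gives
\[
v_A(i\tau)=\int_\tau^Y\Big\{2A\arctan\Big(\tanh\frac1{2A}\,\cot\frac y{2A}\Big)-y\Big\}dy .
\]
Solving $v_A(i\tau)=\tau^2$ numerically gives the following rounded values.
\begin{center}
\begin{tabular}{lcccc}
\hline
$y^p(x)$ & $A^*$ & $L$ & $\lim\hat\theta_n$ & $\theta^*$\\
\hline
$1/(1+25x^2)$ & 0.26 & 1.18 & 0.24 & 0.27\\
$1/(1+x^2)$ & 2.2 & 2.25 & 0.51 & 0.79\\
\hline
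\end{tabular}
\end{center}
Since $i\tau\in E_{A^*}$, we have $L\to\infty$ as $\tau\to\infty$. Thus the experimental region can be an arbitrarily small part of the interval that decides the calibration.
\end{example}

\section{Further Discussions and Remarks}\label{sec:discussion}

A user who wants the $L_2$ projection from the modified KO calibration can take a Mat\'ern kernel with any sequence satisfying (\ref{TW}). With the Gaussian kernel and quasi-uniform designs, the admissible range is $h_n^{-1/2}\ll\phi_n\ll h_n^{-1}$. Both statements assume C4.

Estimating $\phi$ does not reach this range for analytic problems. In the setting of Section \ref{sec:mle}, suppose only that the functions $\epsilon(\cdot,\theta)$ are holomorphic near $[-1,1]$ and that none vanishes identically. By Proposition \ref{prop:local}(b), $Q_n(\epsilon(\cdot,\theta))$ is bounded for a fixed $\theta$ and a small fixed $A$. The first argument in Step 2 of Appendix \ref{app:mle} then shows that any maximum likelihood estimator satisfies $\hat\phi_n^2h_n=O(1)$.

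Conditions M1 and M2 are used to identify the limit. The restriction $|\mathrm{Re}\,z|\le1$ enters through Proposition \ref{prop:region}(c), and it also excludes real poles. We have not determined the limit for other singularities, for irregular designs, or for $d>1$ with an estimated scale.

All results concern the exact likelihood without a nugget. At the critical scaling the correlation matrix is exponentially ill-conditioned. Measurement error or numerical regularization therefore changes the problem, and our theorems do not cover that case. Nor do they cover expensive codes or the full Bayesian posterior.

\appendix
\section{Gaussian Native Spaces and the Region $E_A$}

In this appendix $d=1$, $R(x)=e^{-x^2}$, $z=x+iy$ and $M=4\phi^2$. Thus $A_nM=n-1$. For $O\subset\C$ put
\[
\|G\|_{M,O}^2=\sqrt{M/\pi}\int_O|G(z)|^2e^{-My^2}dm(z).
\]
We quote two known results.

\begin{proposition}[\cite{SHS06}]\label{prop:fock}
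We have $\|g\|_\phi<\infty$ if and only if $g$ extends to an entire function with $\|g\|_{M,\C}<\infty$. In that case $\|g\|_\phi=\|g\|_{M,\C}$ and
\begin{equation}\label{point}
|g(z)|^2\le\pi^{-1/2}\phi\,\|g\|_\phi^2\,e^{My^2}.
\end{equation}
\end{proposition}

\begin{proposition}[\cite{Ho65,OT87}]\label{prop:dbar}
Let $\Psi$ be subharmonic on $\C$.
\begin{enumerate}[(a)]
\item If $\Delta\Psi\ge c>0$ as distributions and $\int|F|^2e^{-\Psi}dm<\infty$, then $\bar\partial w=F$ has a solution with $\int|w|^2e^{-\Psi}dm\le(8/c)\int|F|^2e^{-\Psi}dm$.
\item Let $B$ be an open disc and $\zeta\in B$ with $\Psi(\zeta)>-\infty$. There is a holomorphic $u$ on $B$ with $u(\zeta)=1$ and $\int_B|u|^2e^{-\Psi}dm\le Ce^{-\Psi(\zeta)}$, where $C$ depends only on $B$.
\end{enumerate}
\end{proposition}

Within the strip $|y|<\pi A/2$, the region $E_A$ is given by $\Gamma_A<1$, where
\[
\Gamma_A(z)=A\log\cosh(x/A)+A\log\sec(y/A).
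\]
This function is strictly convex and vanishes at $0$, and $\Gamma_A(z)=A\Gamma_1(z/A)$ decreases strictly in $A$ for $z\ne0$. Hence $E_A$ is bounded and convex with analytic boundary, it varies continuously with $A$, and $\overline{E_A}\subset E_{A'}$ for $A<A'$. It lies in $\{|x|<L(A)\}$, shrinks to $[-1,1]$ as $A\to0$, and exhausts $\C$ as $A\to\infty$.

\begin{proposition}\label{prop:region}
\begin{enumerate}[(a)]
\item If $F$ is holomorphic near $\overline{E_A}$, then $\int_{E_A}F\,dm=\pi A\int_{-1}^1F(t)\,dt$.
\item The function $v_A$ is continuous, positive in $E_A$ and zero elsewhere. If $A<A'$, then $v_{A'}\ge(A'/A)v_A$.
\item Let $H$ be the harmonic function in $E_A$ with boundary values $y^2$. Then $H$ extends harmonically across $\partial E_A$. For $z\in\overline{E_A}$ with $|x|\le1$,
\begin{equation}\label{H1}
H(z)\ge H(1)=\int_0^2\frac{t/2}{e^{t/A}-1}\,dt .
\end{equation}
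\end{enumerate}
\end{proposition}

\begin{proof}
(a) Put $\beta=(1-e^{-2/A})^{1/2}$. The inequality defining $E_A$ is equivalent to $|e^{(z-1)/A}-1|<\beta$. So
\[
\psi(\zeta)=1+A\log(1+\beta\zeta)
\]
maps the unit disc conformally onto $E_A$, with $\psi(0)=1$ and $\psi(-\beta)=-1$. On the unit circle, $\overline{\psi(\zeta)}=\psi(1/\zeta)$. Let $F_1$ be a primitive of $F$. Green's formula and integration by parts give
\[
\int_{E_A}F\,dm=-\frac1{2i}\oint F_1\,d\bar z=\frac A{2i}\oint F_1(\psi(\zeta))\Big(\frac1\zeta-\frac1{\zeta+\beta}\Big)d\zeta=\pi A\{F_1(1)-F_1(-1)\}.
\]

(b) The function $v_A$ is continuous on $\C$, even in $y$, and $C^1$ off $[-1,1]$. Applying (a) to a branch of $\log(z-\cdot)$ shows that it vanishes outside $E_A$. In the upper half of $E_A$ we have $\Delta v_A=2$, so $\partial_yv_A$ is harmonic there, and it is bounded. Its boundary values are $-\pi A$ on $(-1,1)$ and $0$ on the rest of the boundary, apart from the points $\pm1$. Hence $\partial_yv_A<0$ there, and $v_A>0$ in $E_A$. Finally, $(A/A')v_{A'}-v_A$ has Laplacian $2A/A'-2<0$ in $E_A$ and is nonnegative outside $E_A$. It is therefore nonnegative everywhere.

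(c) The extension exists because the boundary and the data are analytic. The function $H$ is even in $x$ and in $y$. Fix $z_0=x_0+iy_0\in\partial E_A$ with outer normal $\mathbf n$. The components of $\mathbf n$ have the signs of $x_0$ and $y_0$.

The function $H-y^2$ is superharmonic and vanishes on $\partial E_A$. So it is nonnegative in $E_A$, and its gradient at $z_0$ is a nonpositive multiple of $\mathbf n$. Thus $\partial_xH(z_0)\le0$ if $x_0\ge0$. Since $\partial_xH=0$ on the imaginary axis, the maximum principle gives $\partial_xH\le0$ in the right half of $E_A$.

The power series of $\log\sec$ is even with nonnegative coefficients. So $\Gamma_A$ is a convex function of $(x,y^2)$, with a positive derivative in the second variable. Its tangent plane at $(x_0,y_0^2)$ provides a real $\alpha$ such that $y^2-y_0^2+\alpha(x-x_0)\le0$ on $\overline{E_A}$. The harmonic function $H-y_0^2+\alpha(x-x_0)$ is then nonpositive on $\overline{E_A}$ and zero at $z_0$. Its gradient at $z_0$ is a nonnegative multiple of $\mathbf n$, so $\partial_yH(z_0)\ge0$ if $y_0\ge0$. As before, $\partial_yH\ge0$ in the upper half of $E_A$.

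It follows that $H(x+iy)\ge H(x)\ge H(1)$ for $|x|\le1$. By the mean value property and Parseval's identity,
\[
H(1)=\frac1{2\pi}\int_0^{2\pi}\{\mathrm{Im}\,\psi(e^{is})\}^2ds=\frac{A^2}2\sum_{k\ge1}\frac{\beta^{2k}}{k^2}=\frac{A^2}2\int_0^{\beta^2}\frac{-\log(1-s)}s\,ds .
\]
The substitution $s=1-e^{-t/A}$ gives (\ref{H1}).
\end{proof}

The next result says that $Q_n$ sees nothing far outside $E_A$, and that the data determine a function inside $E_A$. Its method is the one used for the forbidden regions of partial Bergman kernels; see \cite{RS17}.

\begin{proposition}\label{prop:local}
Let $A_n\to A\in(0,\infty)$, possibly along a subsequence, and let $A'>A$. The following hold for large $n$.
\begin{enumerate}[(a)]
\item There is a subharmonic $\Psi$ on $\C$ with $\Delta\Psi\ge cM$ and $\Psi\le My^2$, and with $\Psi=My^2$ outside $E_{A'}$. The function $e^{-\Psi}$ is not integrable near any design point. Moreover $\Psi\ge M(y^2-v_{A'}-o(1))$ uniformly on compact subsets of $\C\setminus[-1,1]$.
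\item For all $G$ holomorphic on $E_{A'}$, we have $Q_n(G)^{1/2}\le(1+CM^{-1/2})\|G\|_{M,E_{A'}}$.
\item For all $u$ holomorphic on $E_{A'}$ and vanishing on $\D_n$,
\[
|u(z)|^2\le\|u\|^2_{M,E_{A'}}\exp\{M(y^2-v_A(z)+o(1))\},\qquad z\in\overline{E_A},
\]
where $o(1)$ depends on neither $u$ nor $z$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put
\[
\omega_n(z)=\prod_{j=1}^n(z-x_j),\qquad U(z)=A\int_{-1}^1\log|z-t|\,dt,\qquad e_n=M^{-1}\log|\omega_n|^2-U .
\]
By convergence of Riemann sums, the harmonic functions $e_n$ tend to $0$ locally uniformly off $[-1,1]$, and so do their derivatives. Also $e_n\le o(1)$ uniformly on any compact subset of $\C$. To see this, bound $\log|z-t|$ by $\log(|z-t|+\eta)$, pass to the limit, and let $\eta\to0$.

(a) Take a smooth $\xi$ with compact support in $E_A$, with $0\le\xi\le1$ and $\xi=1$ near $[-1,1]$. Set
\[
\Psi=M\{y^2-(A/A')v_{A'}+\xi e_n\}.
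\]
The line masses in $\Delta\Psi$ cancel. Hence $\Delta\Psi\ge M(2-2A/A'-o(1))+4\pi\sum_j\delta_{x_j}$, and near $[-1,1]$ the difference $\Psi-\log|\omega_n|^2$ is smooth. Since $v_{A'}\ge c$ on the support of $\xi$, we have $\Psi\le My^2$. The other claims are immediate.

(b) We may assume that the right side is finite. Choose $A''\in(A,A')$ and take $\Psi$ from (a) with $A''$ in place of $A'$. Take a smooth $\chi$ with compact support in $E_{A'}$, with $0\le\chi\le1$ and $\chi=1$ on $E_{A''}$. Solve $\bar\partial w=G\bar\partial\chi$ by Proposition \ref{prop:dbar}(a). We have $\Psi\le My^2$, with equality where $\bar\partial\chi\ne0$. Therefore
\[
\|w\|_{M,\C}\le CM^{-1/2}\|G\|_{M,E_{A'}} .
\]
The function $w$ is holomorphic on $E_{A''}$ and $|w|^2e^{-\Psi}$ is integrable, so $w=0$ on $\D_n$. Thus $\chi G-w$ is entire and equals $G$ on $\D_n$. Now apply (\ref{Q}) and Proposition \ref{prop:fock}.

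(c) Normalize $\|u\|_{M,E_{A'}}=1$. For $z\in\partial E_A$, apply the sub-mean value inequality to $\zeta\mapsto|u(\zeta)e^{iMy(\zeta-z)}|^2$ on the disc of radius $M^{-1/2}$ about $z$. This gives $|u(z)|^2\le CM^{1/2}e^{My^2}$. Hence, on $\partial E_A$,
\[
M^{-1}\log|u/\omega_n|^2\le y^2-v_A-U+o(1).
\]
The left side is subharmonic, and $y^2-v_A-U$ is harmonic in $E_A$. So the inequality holds on $\overline{E_A}$. Adding $M^{-1}\log|\omega_n|^2\le U+o(1)$ completes the proof.
\end{proof}

\section{Technical Proofs}

We often drop the index $n$ from $\phi_n$, $h_n$ and $T_n$.

\subsection{Proof of Theorem \ref{th:reach}}

We begin with three consequences of the conditions. First, by C1 and C3,
\[
\int_{\|w\|>t}S(w)\,dw\le Cs^de^{-W(t)/b}+Cs^{-1/b}\quad\text{for every }s>0 .
\]
Balancing the two terms yields a $\kappa>0$ such that
\begin{equation}\label{tail}
\int_{\|w\|>t}S(w)\,dw\le Ce^{-2\kappa W(t)},\qquad t\ge0 .
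\end{equation}
Second, for large $T$ we have $\Lambda(2T)-\Lambda(T)\le W(2T)/T\le bW(T)/T\le b\Lambda(T)$. So for each $\delta\in(0,1)$ there is $c_\delta>0$ with
\begin{equation}\label{doubling}
\Lambda(\delta T)\ge c_\delta\Lambda(T)\quad\text{for large }T.
\end{equation}
Third, for $f\in\mathcal B$ let $f_N$ be the part of $f$ with frequencies $\|w\|\le N$. By C2, for $\phi\ge\phi_0$,
\begin{equation}\label{band}
\|f\|_\phi\le C,\qquad\|f-f_N\|_\phi^2+\|f-f_N\|^2_{L_2(\R^d)}\le C\sup_{\|w\|>N}S(w/\phi_0).
\end{equation}
The last bound tends to $0$ as $N\to\infty$.

The lower bound rests on the following lemma. Its proof combines two devices of Beurling \cite{Be89}: sampling by means of Bernstein's inequality, and quasi-analytic continuation by means of harmonic measure.

\begin{lemma}\label{lem:zero}
Let $u_n$ be real functions that vanish on $\D_n$ and satisfy $\|u_n\|_{\phi_n}\le1$. Then $\|u_n\|_{L_2(\Omega_r)}\to0$ for $r$ as in Theorem \ref{th:reach}(a).
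\end{lemma}

\begin{proof}
\textit{Step 1: the region $\Omega$.} Let $p(x)$ be a nearest design point to $x\in\Omega$. Consider the operator $u\mapsto u-u\circ p$ from the space with norm $\|\cdot\|_\phi$ to $L_2(\Omega)$. Its product with its adjoint has kernel
\[
K(x,x')-K(p(x),x')-K(x,p(x'))+K(p(x),p(x')).
\]
By Schur's test, the squared norm of the operator is at most
\[
3C_0^{-1}\int_{\R^d}\sup_{\|s\|\le2\phi h}|R(x+s)-R(x)|\,dx .
\]
This tends to $0$ by C1 and dominated convergence. Since $u_n\circ p=0$, the case $\rho=0$ is proved. From now on let $\rho>0$.

\textit{Step 2: notation.} Choose the origin and constants $r_0>0$, $r_1\ge2$ so that $B(0,r_0)\subset\Omega\subset B(0,r_1)$. By (\ref{tail}) and the Cauchy--Schwarz inequality, for a suitable $C$ the function $U=u_n/(C\phi^{d/2})$ has the form
\[
U(x)=\int e^{iw^{\rm T}x}d\mu(w),\qquad|\mu|\{\|w\|\ge\phi t\}\le e^{-\kappa W(t)}\quad(t\ge0).
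\]
Let $V_t$ be the same integral restricted to $\|w\|\le\phi t$. Then $|V_t|\le1$ and $|U-V_t|\le e^{-\kappa W(t)}$ on $\R^d$.

Fix $\delta\in(0,1/4]$ with $8ed\sqrt\delta/r_0\le1/(72r_1)$. Put
\[
a_0=\min\{\kappa W(\delta T),\sqrt\delta/h\},\qquad a_j=4^{-j}a_0 .
\]
Since $W(\delta T)\ge\Lambda(\delta T)$ and $\rho>0$, (\ref{doubling}) gives $a_0\ge c\phi$ for large $n$. Let $J\ge1$ be the largest index with $a_J\ge\sqrt\phi$. For $j\le J$, let $t_j$ be the least $t$ with $\kappa W(t)=a_j$, and put
\[
\ell_j=\frac{a_j}{\phi t_j},\qquad m_j=\min\{\ell_j,1\}.
\]
For large $n$ we have $1\le t_J\le\cdots\le t_0\le\delta T$. Hence $\ell_{j+1}\ge\ell_j/4$ and $\ell_0\ge a_0h/\delta$. Together with $a_0h\le\sqrt\delta$, the latter gives $a_0h\le\sqrt\delta\,m_0$. Define
\[
\lambda_0=1-\frac{m_0}{72r_1},\qquad\lambda_{j+1}=\lambda_j+\frac{m_j}{36r_1}.
\]
We claim that
\begin{equation}\label{induct}
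|U|\le3e^{-a_j}\ \text{ on }\lambda_j\Omega,\qquad0\le j\le J .
\end{equation}

\textit{Step 3: the case $j=0$.} Let $x^0\in\lambda_0\Omega$. By convexity, $\Omega$ contains the ball about $x^0$ of radius $(1-\lambda_0)r_0\ge8ed\,a_0h$. With $k=\lceil a_0\rceil\le2a_0$ and $\mathrm{sinc}\,s=s^{-1}\sin s$, set
\[
G(x)=V_{T/4}(x)\prod_{i=1}^d\mathrm{sinc}^k\Big(\frac{x_i-x_i^0}{4\sqrt d\,hk}\Big).
\]
Outside that ball, one of the arguments has modulus at least $e$, so $|G|\le e^{-a_0}$. On $\D_n$ we have $U=0$, so $|G|\le e^{-\kappa W(T/4)}\le e^{-a_0}$. The frequencies of $G$ lie in the ball of radius $1/(2h)$, and Bernstein's inequality gives $\|\nabla G\|\le\sup|G|/(2h)$. Every point of $\Omega$ is within $h$ of $\D_n$. Hence
\[
\sup|G|\le e^{-a_0}+\tfrac12\sup|G| .
\]
So $|V_{T/4}(x^0)|=|G(x^0)|\le2e^{-a_0}$, which gives (\ref{induct}) for $j=0$.

\textit{Step 4: from $j$ to $j+1$.} Fix $x\in\lambda_j\Omega$ and put $\eta=m_j/(r_1\lambda_j)\le1$. Consider the entire function $F(z)=V_{t_j}((1+z)x)$. On the circle $|z|=\eta$,
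\[
|F|\le\exp\{\phi t_j\lambda_jr_1\eta\}\le e^{a_j}.
\]
On $[-\eta,0]$, (\ref{induct}) gives $|F|\le4e^{-a_j}$. In the disc $|z|<\eta$ slit along $[-\eta,0]$, the harmonic measure of the circle at the point $\eta/36$ is $(4/\pi)\arctan(1/6)<1/4$. The two-constants theorem gives $|F(\eta/36)|\le4e^{-a_j/2}$. Therefore
\[
|U((1+\eta/36)x)|\le5e^{-a_j/2}\le3e^{-a_{j+1}} .
\]
Since $(1+\eta/36)\lambda_j=\lambda_{j+1}$, this proves (\ref{induct}).

\textit{Step 5: the distance covered.} By (\ref{induct}) we have $|u_n|\le C\phi^{d/2}e^{-\sqrt\phi}\to0$ on $\lambda_J\Omega$. This set contains $\Omega_r$ whenever $r\le r_0(72r_1)^{-1}\sum_{j<J}m_j$. It remains to bound this sum from below.

On $[t_j,t_{j-1}]$ we have $\kappa W\le4a_j$. On $[1,t_{J-1}]$ we have $\kappa W\le a_{J-1}<16\sqrt\phi$. Therefore
\[
\kappa\Lambda(t_0)\le4\phi\sum_{j<J}\ell_j+16\sqrt\phi .
\]
If $a_0=\kappa W(\delta T)$, then $\Lambda(t_0)=\Lambda(\delta T)$. Otherwise $\ell_0\ge\delta^{-1/2}$. With (\ref{doubling}) this gives
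\begin{equation}\label{sum}
\liminf_{n\to\infty}\sum_{j<J}\ell_j\ge\min\{\delta^{-1/2},\kappa c_\delta\rho/4\}.
\end{equation}
Since $\sum m_j\ge\min\{1,\sum\ell_j\}$, one fixed $\delta$ gives the result for $r=c\min\{\rho,1\}$.

Now let $\rho=\infty$. Given an integer $N$, take $\delta$ so small that $\delta^{-1/2}>N4^N$. If $\ell_j\le4^N$ for all $j<J$, then $\sum m_j\ge4^{-N}\sum\ell_j\ge N$ for large $n$, by (\ref{sum}). Suppose instead that $\ell_j>4^N$ for some $j<J$. Then $a_{j+N}>\phi$, so $j+N<J$, and $m_j=\cdots=m_{j+N}=1$. In both cases $\sum m_j\ge N$, and $N$ is arbitrary.
\end{proof}

\textit{Proof of part (a).} Let $f_n\in\mathcal B$ be any sequence, let $g_n$ be the interpolator of $f_n$, and put $\psi_n=f_n1_{\Omega_r}$. By (\ref{band}), $\|g_n-f_n\|_\phi$ is bounded. So Lemma \ref{lem:zero} gives $\int g_n\psi_n=\|\psi_n\|_{L_2}^2+o(1)$. By Plancherel's identity,
\[
Q_n(f_n)=\|g_n\|_\phi^2\ge2\int g_n\psi_n\,dx-\int|\tilde\psi_n(w)|^2S(w/\phi)\,dw .
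\]
Since $S^2$ is integrable, $\mathcal B$ is uniformly bounded and equicontinuous. Thus $\{\psi_n\}$ is relatively compact in $L_2(\R^d)$. As $S$ is bounded and continuous with $S(0)=1$, the last integral equals $\|\psi_n\|^2_{L_2}+o(1)$. This proves (a).

\medskip
\textit{Proof of part (b).} The seminorm $Q_n^{1/2}$ is dominated by $\|\cdot\|_\phi$. By (\ref{band}), it is therefore enough to treat $f\in\mathcal B$ with frequencies in a fixed ball $\|w\|\le N$. For such $f$ we have $Q_n(f)\le\|f\|_\phi^2=\|f\|^2_{L_2(\R^d)}+o(1)$. This is the first claim.

Now let the designs be quasi-uniform and $\rho<\infty$. We need band-limited interpolation, in the spirit of \cite{NWW06}. Take a real Schwartz function $\zeta$ with $\zeta(0)=1$ and with $\tilde\zeta$ supported in the unit ball. For a large constant $s$ depending on $\gamma$, we have $\sum_{j\ne i}|\zeta(s(x_i-x_j)/h)|\le1/2$ for all $i$. So any data bounded by $1$ are interpolated by some $G=\sum_jc_j\zeta(s(\cdot-x_j)/h)$ with $|c_j|\le2$. By separation, $G$ is bounded in $L_\infty$ and in $L_1$, hence in $L_2$. Its frequencies lie in the ball of radius $s/h$. By C3 there is therefore a constant $b'\ge1$ with
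\begin{equation}\label{interp}
\|G\|_\phi\le Ce^{W(sT)/2}\le Ce^{b'W(T)} .
\end{equation}

Next we build a mollifier by Ingham's method \cite{In34}. Put $\nu(t)=b'W(\min\{t,T\})$. For each integer $k\in(\nu(1),\nu(T)]$, let $\tau_k$ be the least solution of $\nu(\tau)=k$. Let $\mu$ be the convolution of the uniform distributions on the centered cubes of half-side $2e\sqrt d/(\phi\tau_k)$. The characteristic function of the $k$th factor has modulus at most $1/e$ when $2\|w\|/\phi\ge\tau_k$. Thus the characteristic function of $\mu$ is bounded by $Ce^{-\nu(2\|w\|/\phi)}$. Moreover
\[
\sum_k\frac1{\tau_k}=\int_1^\infty\#\{k:\tau_k\le t\}\,\frac{dt}{t^2}\le b'\Lambda(T).
\]
So $\mu$ is supported in the ball of radius $2edb'\rho_n$.

Fix $r>2edb'\rho$. Take a smooth $\chi$ supported in $\Omega_{2r}$, with $0\le\chi\le1$ and $\chi=1$ on $\Omega_r$. For large $n$, the function $F=f\cdot(\chi*\mu)$ equals $f$ on $\Omega$, and $\|F\|_{L_2(\R^d)}\le\|f\|_{L_2(\Omega_{3r})}$. Recall that $\tilde f$ is supported in $\|w\|\le N$. If $\|w\|\ge2N$ and $\|w'-w\|\le N$, then $2\|w'\|\ge\|w\|$. Hence
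\[
|\tilde F(w)|\le\Upsilon(w)e^{-\nu(\|w\|/\phi)},
\]
where $\Upsilon(w)=C\sup_{\|w'-w\|\le N}|\tilde\chi(w')|$ is rapidly decreasing and independent of $n$ and $f$.

Write $F=F_1+F_2$, where $F_1$ has the frequencies $\|w\|\le1/h$. For these frequencies, $e^{-\nu(\|w\|/\phi)}\le S(w/\phi)$. Therefore
\[
\|F_1\|_\phi^2\le\|F\|^2_{L_2(\R^d)}+\int\Upsilon(w)^2|1-S(w/\phi)|\,dw\le\|f\|^2_{L_2(\Omega_{3r})}+o(1).
\]
Also $\sup|F_2|\le e^{-b'W(T)}\int_{\|w\|>1/h}\Upsilon$. By (\ref{interp}), $F_2$ is interpolated on $\D_n$ by some $G$ with $\|G\|_\phi=o(1)$. Then $F_1+G$ interpolates $f$, and (\ref{Q}) gives $Q_n(f)\le\|f\|^2_{L_2(\Omega_{3r})}+o(1)$. Since $\mathcal B$ is uniformly bounded, we may let $r$ decrease to $2edb'\rho$. This proves the second claim.

If $\Lambda(\infty)<\infty$, use the same mollifier with $\nu=W$. It is an infinite convolution, supported in a ball of radius $O(1/\phi)$. The estimate for $F_1$ then applies to $F$ itself, for any $r>0$. No property of the designs is used, and the third claim follows. \hfill$\square$

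\subsection{Proof of Theorem \ref{th:criterion}}

Suppose $\rho_n\to0$ and the designs are quasi-uniform, or suppose $\Lambda(\infty)<\infty$, which also implies $\rho_n\to0$. Theorem \ref{th:reach} gives $Q_n(\epsilon(\cdot,\theta))\to\|\epsilon(\cdot,\theta)\|^2_{L_2(\Omega)}$ uniformly in $\theta$. So (P) holds.

Suppose $\rho_n\not\to0$. Pass to a subsequence with $\rho_n\to\rho\in(0,\infty]$, and take $r>0$ from Theorem \ref{th:reach}(a). Choose real functions of unit $L_2$ norm supported in $\Omega_r\setminus\Omega$ and in $\Omega$. Approximate them within $\eta$ in $L_2(\R^d)$ by real band-limited functions $f_0$ and $f_1$, respectively. Let
\[
y^p=f_0,\qquad y^s(\cdot,\theta)=\theta(f_0-f_1),\qquad\Theta=[0,1].
\]
Then C4 holds. The function $\|\epsilon(\cdot,\theta)\|^2_{L_2(\Omega)}=\theta^2+O(\eta)$ is strictly convex in $\theta$ for small $\eta$. So $\theta^*$ is unique and $\theta^*=O(\sqrt\eta)$. The squared norms of $\epsilon(\cdot,\theta)$ over $\Omega_r$ and over $\R^d$ both equal $(1-\theta)^2+\theta^2+O(\eta)$. Theorem \ref{th:reach} then gives $\hat\theta_n=1/2+O(\sqrt\eta)+o(1)$. For small $\eta$, (P) fails. This proves (a).

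If $\Lambda(\infty)=\infty$, take $\phi_n=\min\{h_n^{-1/2},\Lambda(h_n^{-1/2})^{1/2}\}$. Then (\ref{TW}) holds and $\rho_n\ge\Lambda(h_n^{-1/2})^{1/2}\to\infty$. This completes (b).

For (c), suppose $f\in\mathcal B$ vanishes on $\Omega$. Then $Q_n(f)=0$, so $f=0$ by Theorem \ref{th:reach}(a). This proves uniqueness. Under the continuity assumption, $\{\epsilon(\cdot,\theta)\}$ is compact in $L_2(\R^d)$. So $\|\epsilon(\cdot,\theta)\|_{L_2(\R^d\setminus\Omega_r)}\to0$ uniformly as $r\to\infty$. Theorem \ref{th:reach} now gives $Q_n(\epsilon(\cdot,\theta))\to\|\epsilon(\cdot,\theta)\|^2_{L_2(\R^d)}$ uniformly. \hfill$\square$

\subsection{Proof of Theorem \ref{th:critical}}

First let $d=1$, and let $f$ be bounded and holomorphic on $E_{A'}$ for some $A'>A$. For every $A''\in(A,A']$, Proposition \ref{prop:local}(b) and dominated convergence give
\[
\limsup_{n\to\infty}Q_n(f)\le\int_{-L(A'')}^{L(A'')}|f|^2dx .
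\]
Letting $A''\downarrow A$, we obtain $\limsup Q_n(f)\le\|f\|^2_{L_2(-L,L)}$.

Let $f_n$ be the interpolator of $f$. Then $\|f_n-f\|_{M,E_{A'}}$ is bounded. Since $v_A>0$ on $(-L,L)$, Proposition \ref{prop:local}(c) shows that $f_n\to f$ pointwise there. Because $S\le1$, the quadratic form
\[
[g]^2:=\|g\|_\phi^2-\|g\|^2_{L_2(-L,L)}
\]
is nonnegative. Fatou's lemma and the upper bound now show that $\|f_n\|_{L_2(-L,L)}\to\|f\|_{L_2(-L,L)}$, and that
\begin{equation}\label{strong}
f_n\to f\ \text{ in }L_2(-L,L),\qquad[f_n]\to0 .
\end{equation}
For two such functions $f$ and $g$ it follows that
\begin{equation}\label{bilinear}
Q_n(f,g)\to\int_{-L}^Lf\bar g\,dx .
\end{equation}
By Proposition \ref{prop:local}(b), $Q_n(f)\le C\sup_{E_{A'}}|f|^2$. Hence (\ref{bilinear}) is uniform over families that are compact in this supremum norm.

For general $d$, choose $A'>A$ with $(\overline{E_{A'}})^d\subset O$, and put $k_\zeta(x)=1/(\zeta-x)$. For $x\in[-L,L]^d$, Cauchy's formula gives
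\[
\epsilon(x,\theta)=(2\pi i)^{-d}\int_{(\partial E_{A'})^d}\epsilon(\zeta,\theta)\prod_{j=1}^dk_{\zeta_j}(x_j)\,d\zeta .
\]
The correlation matrix is a Kronecker power of the one-dimensional matrix. So the form $Q_n$, applied to two products of Cauchy kernels, is the product of the one-dimensional forms $Q_n(k_{\zeta_j},k_{\zeta_j'})$. These converge uniformly for $\zeta_j,\zeta'_j\in\partial E_{A'}$, by (\ref{bilinear}) applied on a smaller region $E_{A''}$. Integrating in $\zeta$ and $\zeta'$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem \ref{th:mle}}\label{app:mle}

By M2, no pole is real. For small $A$ there is no pole in $E_A$, so $A^*>0$. By Proposition \ref{prop:region}(b), $v_A(z)\to\infty$ as $A\to\infty$ for each $z$, so $A^*<\infty$. The same proposition shows that $v_A<y^2$ at every pole when $A<A^*$, and that $v_A>y^2$ at some pole when $A>A^*$.

We use $\phi$, $M=4\phi^2$ and $A=(n-1)/M$ interchangeably as the scale parameter. We write $Q_{n,M}$ when the value of $M$ needs emphasis. With $s=2/(n-1)$, the determinant formula of \cite{LL00}, a Vandermonde identity, reads
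\begin{equation}\label{det}
d_n(M):=\frac1n\log\det\mathbf\Phi_\phi=\sum_{k=1}^{n-1}\Big(1-\frac kn\Big)\log(1-e^{-ks/A}).
\end{equation}
The criterion (\ref{profile}) is
\[
\mathcal L=\log Q_{n,M}(\epsilon(\cdot,\theta))+\log(\phi/\sqrt\pi)+d_n(M).
\]
The sum (\ref{det}) decreases in $A$. For fixed $A$,
\begin{equation}\label{I}
\frac2n\,d_n\to-I(A),\qquad I(A)=-\int_0^2\Big(1-\frac t2\Big)\log(1-e^{-t/A})\,dt,
\end{equation}
and $I$ is positive and strictly increasing. Since $1/A=Ms/2$, differentiating (\ref{det}) in $M$ gives another Riemann sum. If $A_n\to A\in(0,\infty)$, then
\begin{equation}\label{slope}
d_n'(M)\to\varsigma(A):=\int_0^2\Big(1-\frac t2\Big)\frac{t/2}{e^{t/A}-1}\,dt<H(1),
\end{equation}
with $H$ as in (\ref{H1}). This strict inequality is what stops the likelihood at $A^*$.

For a compact set in $\C$, its \textit{pole polynomial} $P$ is the monic polynomial whose zeros are the poles in that set, with their orders as multiplicities. Then $P\epsilon(\cdot,\theta)$ is holomorphic near the set and bounded on it uniformly in $\theta$. At each of those poles it takes a nonzero value that does not depend on $\theta$.

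\medskip
\textit{Step 1: for fixed $A<A^*$ and fixed $\theta$, $Q_n(\epsilon(\cdot,\theta))=O(M^2)$.}
Choose $A'\in(A,A^*)$ with no pole on $\partial E_{A'}$. Surround each pole in $E_{A'}$ by a small circle in $E_{A'}$ on which $v_{A'}<y^2$. On $\Omega$, the principal parts of $y^p$ at these poles are integrals of $k_\zeta$ over the circles, with bounded densities. The rest of $\epsilon(\cdot,\theta)$ is holomorphic near $\overline{E_{A'}}$, and its $Q_n$ is bounded by Proposition \ref{prop:local}(b). So it suffices to show that $Q_n(k_\zeta)=O(M^2)$ uniformly for $\zeta$ on the circles.

Take $\Psi$ from Proposition \ref{prop:local}(a), so that $\Psi(\zeta)\ge cM$. Apply Proposition \ref{prop:dbar}(b) on a disc containing $E_{A'}$. We obtain a holomorphic $u$ with
\[
u(\zeta)=1,\qquad u=0\text{ on }\D_n,\qquad\|u\|^2_{M,E_{A'}}\le CM^{1/2}e^{-cM}.
\]
Then $G=(1-u)k_\zeta$ is holomorphic on $E_{A'}$ and equals $k_\zeta$ on $\D_n$. Outside the disc $|z-\zeta|<1/M$ we have $|G|\le M|1-u|$. On $|z-\zeta|<2/M$ the weight $e^{-My^2}$ is constant up to a bounded factor, and the circular means of $|G|^2$ increase with the radius. So the integral over the smaller disc is at most $C$ times the integral over the annulus between the two. Hence $\|G\|_{M,E_{A'}}\le CM$, and Proposition \ref{prop:local}(b) completes the step.

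\medskip
\textit{Step 2: minimizers exist, and $\hat A_n=(n-1)/(4\hat\phi_n^2)$ is bounded with $\liminf\hat A_n\ge A^*$.}
Fix $0<A_1<A_2<A^*$. By Step 1 and (\ref{I}), at $A=A_2$ and a fixed $\theta$,
\begin{equation}\label{benchmark}
\mathcal L\le-\frac n2\{I(A_2)-o(1)\}.
\end{equation}
The eigenvalues of $\mathbf\Phi_\phi$ are at most $n$. So the quadratic form in (\ref{profile}) is at least $n^{-1}\sum_j\epsilon(x_j,\theta)^2$. For large $n$ this is bounded away from zero uniformly in $\theta$, because no $\epsilon(\cdot,\theta)$ vanishes identically on $\Omega$. Hence $\mathcal L\ge-\frac n2\{I(A_1)+o(1)\}$ uniformly over $\theta$ and $A\le A_1$. This exceeds the bound (\ref{benchmark}).

To exclude large $A$, fix a pole $z_0$ and put $r_0=|z_0|+3$. Let $P$ be the pole polynomial of $\{|z|\le r_0\}$, and let $\nu$ be its degree. Let $g$ be the interpolator of $\epsilon=\epsilon(\cdot,\theta)$. The function $P(g-\epsilon)/\omega_n$ is holomorphic near that disc. So for every $r\ge r_0$,
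\[
-\frac{(P\epsilon)(z_0)}{\omega_n(z_0)}=\frac1{2\pi i}\oint_{|z|=r}\frac{Pg\,dz}{(z-z_0)\omega_n}-\frac1{2\pi i}\oint_{|z|=r_0}\frac{P\epsilon\,dz}{(z-z_0)\omega_n}.
\]
The left side has modulus at least $c(r_0-2)^{-n}$. The last term is $O((r_0-1)^{-n})$ and thus negligible. For $A\ge r_0^2$ take $r=\sqrt A$. On $|z|=r$ we have $|\omega_n|\ge(r/2)^n$, and (\ref{point}) gives $|g|^2\le e^n\epsilon(\mathbf x)^{\rm T}\mathbf\Phi_\phi^{-1}\epsilon(\mathbf x)$. Therefore
\[
\log\{\epsilon(\mathbf x)^{\rm T}\mathbf\Phi_\phi^{-1}\epsilon(\mathbf x)\}\ge(n-\nu)\log A-Cn
\]
for large $n$, uniformly over $\theta$ and $A\ge r_0^2$. Using $1-e^{-t}\ge t/2$ for $0\le t\le1$ in (\ref{det}) gives $d_n\ge-\frac n2\log A-n$. Thus $\mathcal L\ge(n/2-\nu)\log A-Cn$. For a constant $A_3$ and large $n$, this is positive for all $A\ge A_3$.

By continuity, $\mathcal L$ attains its minimum, and all minimizers have $A\in[A_1,A_3]$. As $A_1<A^*$ is arbitrary, the step is complete.

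\medskip
From now on we pass to an arbitrary subsequence along which $\hat A_n\to A\in[A^*,\infty)$. Put $M=4\hat\phi_n^2$, $\epsilon=\epsilon(\cdot,\hat\theta_n)$ and $\hat Q=Q_{n,M}(\epsilon)$. Let $g$ be the interpolator of $\epsilon$. Let $P$ be the pole polynomial of $\overline{E_A}$, and let $\nu$ be its degree. If $A'>A$ is close to $A$, then $\overline{E_{A'}}$ contains no further poles, and $\|P(g-\epsilon)\|^2_{M,E_{A'}}\le C(1+\hat Q)$. Proposition \ref{prop:local}(c) gives
\begin{equation}\label{small}
|P(g-\epsilon)|^2\le(1+\hat Q)\exp\{M(y^2-v_A+o(1))\}\quad\text{on }\overline{E_A}.
\end{equation}

\textit{Step 3: $\hat Q$ is bounded.}
Suppose $\hat Q\to\infty$ along a further subsequence. We show that replacing $M$ by $M+t$, for a suitable fixed $t$, decreases $\mathcal L$.

Let $\mathcal H$ be holomorphic near $\overline{E_A}$ with real part $H$. For $t\ge1$, let $p_t$ be the polynomial of degree less than $\nu$ that interpolates $e^{-t\mathcal H/2}$ at the zeros of $P$, with multiplicities. If $\nu=0$, take $p_t=0$. By M2 and (\ref{H1}), $H\ge H(1)$ at these zeros. Therefore
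\[
\sup_{E_{2A}}|p_t|^2\le C_1t^{2\nu}e^{-tH(1)}=:\eta_t,
\]
where $C_1$ does not depend on $t$. By (\ref{slope}) we can fix $t$ so large that
\begin{equation}\label{choice}
1+\log\eta_t+t\varsigma(A)<0 .
\end{equation}
Now choose $A''<A<A'<2A$ close enough to $A$ that the following hold: $\mathcal H$ is holomorphic near $\overline{E_{A'}}$; the set $\overline{E_{A'}}$ contains no further poles; and $t(H-y^2)\le1$ on $E_{A'}\setminus E_{A''}$. Define
\[
G=p_te^{t\mathcal H/2}g+(1-p_te^{t\mathcal H/2})\epsilon .
\]
By the choice of $p_t$, the second term is holomorphic on $E_{A'}$ and bounded uniformly in $n$. Also $G=\epsilon$ on $\D_n$. For the first term,
\[
|p_te^{t\mathcal H/2}g|^2e^{-(M+t)y^2}=|p_t|^2e^{t(H-y^2)}|g|^2e^{-My^2}.
\]
Since $\|g\|^2_{M,\C}=\hat Q$, it follows that
\begin{equation}\label{collar}
\|p_te^{t\mathcal H/2}g\|^2_{M+t,E_{A'}}\le(1+o(1))\,e\,\eta_t\hat Q+C\|g\|^2_{M,E_{A''}} .
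\end{equation}

We claim that $\|g\|^2_{M,E_{A''}}=o(\hat Q)$. By (\ref{point}), the discs of radius $1/M$ about the zeros of $P$ contribute $O(\hat Q/M)$. Off these discs, $|P|\ge M^{-\nu}$. Since $v_A\ge c$ on $E_{A''}$, (\ref{small}) shows that $g-\epsilon$ contributes $O(e^{-cM}\hat Q)$ there. Finally, $\epsilon$ contributes $O(1)$ off the discs. Indeed, it is bounded near the real axis, and elsewhere it is $O(M^\nu)$ while the weight is exponentially small. This proves the claim.

We have $(n-1)/(M+t)\to A$, so Proposition \ref{prop:local}(b) applies with $M+t$ in place of $M$. Together with (\ref{collar}), it gives
\[
Q_{n,M+t}(\epsilon)\le(e\,\eta_t+o(1))\hat Q .
\]
By (\ref{slope}), $d_n(M+t)-d_n(M)\to t\varsigma(A)$, and $\log\phi$ changes by $o(1)$. Thus $\mathcal L$ changes by at most $1+\log\eta_t+t\varsigma(A)+o(1)$. This is negative by (\ref{choice}), which contradicts the minimality of $(\hat\theta_n,\hat\phi_n)$.

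\medskip
\textit{Step 4: $A=A^*$.}
If $A>A^*$, there is a pole $z_0\in E_A$ with $v_A(z_0)>(\mathrm{Im}\,z_0)^2$. At $z_0$ the left side of (\ref{small}) is a positive constant. The right side tends to $0$ by Step 3, a contradiction. Since the subsequence was arbitrary, $\hat A_n\to A^*$, and $\hat Q$ is bounded along the whole sequence.

\medskip
\textit{Step 5: the limit of $\hat\theta_n$.}
Write $L=L(A^*)$ and $Q_n=Q_{n,M}$. The functions $y^s(\cdot,\theta)$ form a compact family in the supremum norm on $E_{A'}$. By (\ref{bilinear}),
\[
Q_n(y^s(\cdot,\theta))\to\|y^s(\cdot,\theta)\|^2_{L_2(-L,L)}
\]
uniformly in $\theta$. Together with Step 3, this shows that $Q_n(y^p)$ is bounded.

Let $g_n$ be the interpolator of $y^p$. The estimate (\ref{small}) holds equally with $g_n$, $y^p$ and $Q_n(y^p)$ in place of $g$, $\epsilon$ and $\hat Q$. So $g_n\to y^p$ pointwise on $(-L,L)$. Both $\|g_n\|_{L_2(-L,L)}$ and $[g_n]$ are bounded, and hence $g_n\to y^p$ weakly in $L_2(-L,L)$. By (\ref{strong}) and the Cauchy--Schwarz inequality for $[\,\cdot\,]$,
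\[
Q_n(y^p,y^s(\cdot,\theta))\to\int_{-L}^Ly^p(x)y^s(x,\theta)\,dx .
\]
The convergence is uniform in $\theta$, by compactness and the bound $|Q_n(y^p,f)|\le C\sup_{E_{A'}}|f|$ for entire $f$. Expanding the square, we obtain
\[
Q_n(\epsilon(\cdot,\theta))-Q_n(y^p)\to\|\epsilon(\cdot,\theta)\|^2_{L_2(-L,L)}-\|y^p\|^2_{L_2(-L,L)}
\]
uniformly in $\theta$. Since $\hat\theta_n$ minimizes the left side, the theorem follows. \hfill$\square$

\end{document}
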